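\documentclass[12pt]{article}
\usepackage{fullpage,setspace,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{When Sketched Data with Heteroskedastic Errors\\ Are a Homoskedastic Normal Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares estimates computed from a random projection of $n$ observations onto $m=o(n)$ rows are known to have the limiting variance that homoskedastic errors would give. This paper asks whether the sketched data themselves become homoskedastic. For the fast Hadamard and Fourier sketches they do. Given four moments and a Gaussian lower bound on the density of the data, the entire sketch is within total variation distance $C\sqrt{m/n}$ of an i.i.d.\ normal sample, and the condition $m=o(n)$ is necessary. A lower bound on the density over a single ball suffices at the cost of a logarithmic factor. The finite sample theory of the normal linear model therefore applies to every procedure at once, uniformly in instrument strength, and knowing the form of the heteroskedasticity brings no gain in efficiency. Countsketch has this property if and only if $m=o(n^{2/3})$. We also give a necessary and sufficient condition for an arbitrary sketching matrix that is disclosed up to the signs of its columns. No such matrix satisfies it unless $m=o(n^{3/4})$.
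\end{abstract}

\onehalfspacing

\section{Introduction}

A researcher who receives a sketch in place of a large or confidential data set would like to analyze it as an ordinary sample. Sketching was first studied for its algorithmic properties, as surveyed in \citet{woodruff}, and a distribution theory has since emerged. \citet{LN} found that random projections with i.i.d.\ columns, such as countsketch, give the least squares and two-stage least squares estimators their homoskedastic variance when $m/n\to0$, even if the errors are heteroskedastic. They left open the subsampled randomized Hadamard and Fourier transforms (SRHT and SRFT), and they asked whether a sketch can do the job of generalized least squares (GLS). \citet{WZD} later obtained limit theorems for quadratic forms of the SRHT, which cover least squares and principal components.

These results concern particular statistics. They do not say whether heteroskedasticity has been removed from the data or has merely dropped out of those statistics. The difference matters to anyone who inspects residuals, runs diagnostics, reweights observations or chooses a specification after looking at the sketch. Less is known about the sketch as a whole. \citet{AAR} prove weak convergence to a normal matrix with $m$ fixed. \citet{derezinski} couples certain sketches to sub-Gaussian, rather than Gaussian, designs, and \citet{KPW} obtain normality by following countsketch with a dense Gaussian matrix. These three papers, like \citet{WZD}, hold the data fixed. For i.i.d.\ data and a given matrix, the entropic central limit theorem of \citet{BG} yields normality in total variation, but its bound is small only if $m=o(\sqrt n)$. See also \citet{reeves} for Gaussian projections. The range $m=o(n)$ is classical for uniformly random rotations \citep{DF,DEL}, where exact rotation invariance is available.

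We prove that the SRHT and SRFT turn heteroskedastic data into a homoskedastic normal sample, in total variation, over the whole range $m=o(n)$. The result is not shared by all random projections. Countsketch gives least squares the same limiting distribution, yet its departure from normality can be detected with probability tending to one once $m/n^{2/3}\to\infty$. Nor can the result be obtained by conditioning on the sampled frequencies, because the conditional statement is false once $m/n^{3/4}\to\infty$. We derive these two thresholds along with a criterion that applies to every sketching matrix.

As for notation, $\norm{\cdot}$ is the Euclidean norm of a vector or of the entries of a tensor, and $\norm{\cdot}_2$ is the spectral norm. We write $\mathcal L(Y)$ for the law of $Y$, $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, and $\hel^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The squared Hellinger distance $\hel^2$ is convex and at most $2\,\TV$. The $N(0,\tau I_d)$ density is $\phi_\tau$, with $\phi=\phi_1$. Positive constants $c$ and $C$ may change from line to line. They depend only on the law of one observation and on the constant $b$ in Assumption~\ref{as:H}.

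\section{Normality of Sketched Data with Heteroskedastic Errors}\label{sec:main}

Consider the regression
\begin{equation}\label{model}
y_i=X_i^T\beta_0+e_i,\qquad \E(e_iX_i)=0,
\end{equation}
with $p$ regressors. The robust and the homoskedastic variances of least squares are
\[
V_1=[\E(X_iX_i^T)]^{-1}\E(e_i^2X_iX_i^T)[\E(X_iX_i^T)]^{-1},\qquad V_0=\E(e_i^2)[\E(X_iX_i^T)]^{-1}.
\]
Let $A_i\in\R^d$ collect the distinct variables of observation $i$, including any instruments, and let $A$ be the $n\times d$ data matrix. The sketch is $\widetilde A=\Pi A$ with $\Pi=\Pi_0D$. Here $D$ is diagonal with i.i.d.\ random signs, $\Pi_0$ is $m\times n$ with orthonormal rows, and $\Pi_0$, $D$ and $A$ are independent. We omit the customary factor $\sqrt{n/m}$, which plays no role.

\begin{assumption}\label{as:data}
(i) The $A_i$ are i.i.d., $\E\norm{A_i}^4<\infty$, and $\Sigma:=\E(A_iA_i^T)$ is nonsingular.
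(ii) The law of $A_i$ dominates a positive multiple of Lebesgue measure on some ball.
\end{assumption}

\begin{assumption}\label{as:gauss}
The law of $A_i$ dominates a positive multiple of some nondegenerate normal law.
\end{assumption}

\begin{assumption}\label{as:H}
$H$ is a nonrandom $n'\times n$ matrix with orthonormal rows, $n'\ge n/3$, and $|H_{ki}|\le b/\sqrt n$. The rows of $\Pi_0$ are $m$ rows of $H$ drawn uniformly without replacement and listed in the order drawn.
\end{assumption}

Some condition like Assumption~\ref{as:data}(ii) is needed, since a Hadamard sketch of discrete data is discrete. Section~\ref{sec:practice} discusses intercepts and dummies. Assumption~\ref{as:gauss} is stronger, but it involves no smoothness and allows heavy tails. It holds, for instance, if $e_i=\sigma(X_i)\eta_i$, where $X_i$ and $\eta_i$ are independent and normal or Student, and $c\le\sigma(x)\le Ce^{C\norm x}$. Assumption~\ref{as:H} covers the Hadamard, cosine and Hartley transforms, and the distinct rows of the real part of the Fourier transform. If rows are drawn with replacement, it holds conditionally on the number of distinct rows once duplicates are deleted.

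Our object of study is
\[
\varepsilon_n:=\TV\big(\mathcal L(\widetilde A),\,N(0,\Sigma)^{\otimes m}\big),
\]
where the law of $\widetilde A$ averages over both the data and $\Pi$. For the negative results we suppose that
\begin{equation}\label{kurt}
\E(v^TA_i)^4\ne3\,[\E(v^TA_i)^2]^2\quad\text{for some }v\in\R^d.
\end{equation}
This is automatic when $V_1\ne V_0$. Indeed, if \eqref{kurt} fails, then polarization and $\E(e_iX_i)=0$ give $\E(e_i^2X_iX_i^T)=\E(e_i^2)\E(X_iX_i^T)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:H} hold, with $n\ge2$ and $1\le m\le n'$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:gauss}, $\varepsilon_n\le C\sqrt{m/n}$.
\item[(ii)] Without Assumption~\ref{as:gauss}, $\varepsilon_n\le C(\log n)^{d+1}\sqrt{m/n}$.
\item[(iii)] If \eqref{kurt} holds and $\varepsilon_n\to0$, then $m/n\to0$.
\end{itemize}
\end{theorem}

Thus, under Assumption~\ref{as:gauss} and whenever the full sample calls for robust standard errors, the sketch is asymptotically an i.i.d.\ normal sample if and only if $m=o(n)$. The moment and rate conditions are the ones that \citet{LN} use for the estimator alone.

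The full proof is in Appendix~\ref{app:main}, and the idea is as follows. We expose the rows of the sketch one at a time. It is enough that each new row, given the earlier ones, be within squared Hellinger distance $O(1/n)$ of the normal law. In bounding this distance we may reveal a great deal, including all earlier frequencies, as long as the frequency of the new row stays hidden. The new row is then a random draw from the remaining transform coefficients. For Fourier coefficients, \citet{FL} showed that the empirical distribution is nearly normal in the weak sense. But an empirical distribution is discrete, so some randomness must be left over to smooth it.

To find this randomness, we represent a fixed fraction of the observations as having a normal component, and we keep hidden the part of that component on which the earlier rows do not depend. A random paving argument shows that the hidden part still adds a fixed amount of variance to almost every unused coefficient, even when $m$ is a small multiple of $n$. The conditional law of the new row is therefore a kernel density estimate, with a fixed bandwidth, built from of order $n$ coefficients. Orthogonality of $H$ gives it a variance of order $1/n$, and flatness of $H$ makes its mean nearly normal.

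Uncorrelated normal variables are independent, so under $N(0,\Sigma)^{\otimes m}$ equation \eqref{model} is the classical normal linear model. This has the following consequences.

\begin{corollary}\label{cor:ols}
Let $A_i=(y_i,X_i^T)^T$, fix the law of $(X_i,e_i)$, and let $m>p$. Then $\varepsilon_n$ does not depend on $\beta_0$, and the following hold.
\begin{itemize}
\item[(i)] The rejection probability of any test based on $\widetilde A$ is within $\varepsilon_n$ of its value in the normal linear model. In particular, the classical $t$ statistic for a true hypothesis is within $\varepsilon_n$ of Student's $t_{m-p}$ in total variation.
\item[(ii)] For any $v\ne0$, any $r>0$, and any estimator $T(\widetilde A)$, which may depend on the law of $(X_i,e_i)$,
\[
\sup_{\beta_0}\PP\big(|T-v^T\beta_0|>r\big)\ \ge\ \PP\big(|v^T(\widetilde\beta_{OLS}-\beta_0)|>r\big)-2\varepsilon_n ,
\]
where $\widetilde\beta_{OLS}$ is the least squares estimator computed from $\widetilde A$.
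\end{itemize}
\end{corollary}

Part (i) shows that no test for heteroskedasticity has power exceeding its size by more than $\varepsilon_n$. Part (ii) answers the question about GLS for these sketches. Like GLS, the sketch equalizes the error variances. It does so by erasing the information that GLS would use, and an analyst who knows the skedastic function cannot improve on least squares.

\section{The Total Variation Error of a General Sketch}\label{sec:general}

\subsection{A Criterion for Every Matrix}

Now let $\Pi_0$ be any nonrandom matrix with orthonormal rows, so that only the signs are unknown to the analyst. Orthonormality is no restriction, since a known matrix can be orthonormalized. Define
\[
P:=\Pi_0^T\Pi_0,\qquad \Delta^2:=\sum_{i=1}^n\sum_{j=1}^nP_{ij}^4 .
\]

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:data} hold, with $\E\norm{A_i}^8<\infty$. For every $n$, $m$ and nonrandom $\Pi_0$, we have $\varepsilon_n\le C\Delta$. If \eqref{kurt} holds, then also
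\[
\varepsilon_n\ge\frac{\Delta^2}{\Delta^2+C}.
\]
\end{theorem}

Under \eqref{kurt}, then, $\varepsilon_n\to0$ if and only if $\Delta\to0$. The upper bound comes from a cumulant expansion in which $\Delta$ is the norm of the leading tensor. The lower bound comes from a fourth degree polynomial test. Sampling $m$ distinct observations has $\Delta^2=m$, so it never produces normal data.

\subsection{Disclosed Transforms and Countsketch}

If $\Pi_0$ is random but disclosed to the analyst, the relevant error is
\[
\varepsilon_n^*:=\E\,\TV\big(\mathcal L(\widetilde A\mid\Pi_0),\,N(0,\Sigma)^{\otimes m}\big)\ \ge\ \varepsilon_n .
\]
Countsketch assigns the observations independently and uniformly to $m$ buckets. We normalize it so that row $k$ of $\Pi_0$ equals $N_k^{-1/2}$ on the $N_k$ members of bucket $k$ and zero elsewhere. An empty bucket gives a zero row.

\begin{corollary}\label{cor:thresholds}
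Let the conditions of Theorem~\ref{thm:general} hold, including \eqref{kurt}, and let $n\to\infty$.
\begin{itemize}
\item[(i)] For any distribution of $\Pi_0$ with orthonormal rows, $\varepsilon_n^*\to0$ requires $m=o(n^{3/4})$, and $\varepsilon^*_n\to1$ if $m/n^{3/4}\to\infty$.
\item[(ii)] Under Assumption~\ref{as:H}, $\varepsilon_n^*\to0$ if and only if $m=o(n^{3/4})$.
\item[(iii)] For countsketch, each of $\varepsilon_n$ and $\varepsilon_n^*$ tends to zero if and only if $m=o(n^{2/3})$. Both tend to one if $m/n^{2/3}\to\infty$.
\end{itemize}
\end{corollary}

Table~\ref{tab} collects the results. Hiding the frequencies of a transform extends the range from $n^{3/4}$ to $n$, whereas hiding the buckets of a countsketch leaves its range unchanged.

\begin{table}[ht]
\caption{Necessary and sufficient conditions for the sketch to be asymptotically an i.i.d.\ normal sample, under Assumptions~\ref{as:data} and~\ref{as:gauss}, eight moments, and \eqref{kurt}.}\label{tab}
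\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\Pi_0$ hidden & $\Pi_0$ disclosed\\
\midrule
countsketch & $m=o(n^{2/3})$ & $m=o(n^{2/3})$\\
SRHT, SRFT & $m=o(n)$ & $m=o(n^{3/4})$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Two-Stage Least Squares}\label{sec:iv}

Let $x_i$ be an endogenous regressor, and let $Z_i\in\R^q$ consist of $q_1<q$ exogenous regressors $Z_{1i}$ and $q-q_1$ excluded instruments. The model is
\begin{equation}\label{iv}
y_i=\beta_0x_i+Z_{1i}^T\gamma_0+e_i,\qquad x_i=Z_i^T\zeta_0+u_i,\qquad \E(Z_ie_i)=\E(Z_iu_i)=0 .
\end{equation}
By the normal version of \eqref{iv} we mean a sample of size $m$ in which $(e_i,u_i,Z_i)$ is centered normal with the same second moments. Its errors are homoskedastic and independent of the instruments.

\begin{corollary}\label{cor:iv}
Let $m>q$, and let $\varepsilon_n$ be computed for $A_i=(e_i,u_i,Z_i^T)^T$. For every $(\beta_0,\gamma_0,\zeta_0)$, the law of $(\Pi y,\Pi x,\Pi Z)$ is within $\varepsilon_n$ of the normal version of \eqref{iv}. In particular, the classical \citet{AR} statistic at the true $\beta_0$ is within $\varepsilon_n$ of the $F_{q-q_1,\,m-q}$ distribution. So is the classical first-stage $F$ statistic when the excluded instruments have zero coefficients.
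\end{corollary}

No rank condition is imposed, and the bound is the same for strong, weak and irrelevant instruments. It applies to the finite sample distributions of two-stage least squares and limited information maximum likelihood. It also applies to compound procedures, such as choosing an estimator after a first-stage test and a look at the residuals. Any distortion that such a procedure suffers in the normal model is reproduced, up to $\varepsilon_n$.

\section{Practical Inference}\label{sec:practice}

If a sketch is meant for unrestricted use, the results favor the SRHT or SRFT, with duplicate rows removed and the frequencies withheld. The choice is relevant at realistic sizes. The application in \citet{LN} has $n=247{,}199$, so $n^{2/3}\approx3{,}900$ and $n^{3/4}\approx11{,}100$, while their power calculations lead to $m=15{,}283$ and $m=61{,}132$. This comparison is only indicative, because we have not evaluated the constants.

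An intercept can be removed before sketching by forming $(A_{2i}-A_{2i-1})/\sqrt2$ from the nonconstant variables. These differences are i.i.d., satisfy the same equations with the same slopes, and inherit the moment and density conditions. For dummies, Theorem~\ref{thm:main}(i) applies after independent normal noise of any fixed positive variance is added to the entries of the sketch. This has the same law as adding the noise to the data, which makes Assumption~\ref{as:gauss} hold. The benchmark $\Sigma$ then includes the noise variance.

Three limitations should be noted. The number of variables is fixed. We do not know whether the logarithm in Theorem~\ref{thm:main}(ii) can be removed. And while the condition $m=o(n)$ is sharp, we do not claim that the rate $\sqrt{m/n}$ is.

\appendix

\section{Appendix: Proofs for the SRHT and SRFT}\label{app:main}

Total variation is unchanged by an invertible linear map of the variables. We therefore work with $W_i:=\Sigma^{-1/2}D_{ii}A_i$, which are i.i.d.\ and symmetric with covariance $I_d$, and compare $\Pi_0W$ with $\phi^{\otimes m}$. Under \eqref{kurt} there is a unit vector $v$ such that $w_i:=v^TW_i$ has $\kappa:=\E w_i^4-3\ne0$.

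We begin with three lemmas. The first is a discrete time form of an inequality of \citet{KLS}.

\begin{lemma}\label{lem:chain}
Let $Y_1,\dots,Y_m$ be random vectors in $\R^d$, and let $\nu_a=\mathcal L(Y_a\mid Y_1,\dots,Y_{a-1})$. With $\eta:=\sum_a\E\,\hel^2(\nu_a,\phi)$, we have $\TV(\mathcal L(Y_1,\dots,Y_m),\phi^{\otimes m})\le\sqrt{8\eta}$.
\end{lemma}

\begin{proof}
Let $\ell_a$ be the density with respect to $\nu_a$ of the absolutely continuous part of $N(0,I_d)$, evaluated at $Y_a$. Put $L_a=\prod_{j\le a}\ell_j^{1/2}$ and $L_0=1$. Given the past, $\ell_a$ has mean at most one and $\ell_a^{1/2}$ has mean $1-\hel^2(\nu_a,\phi)/2$. Let $s$ be the first $a$ with $L_a>2$, or $m$ if there is none. Then $\E L_s^2\le1$ and
\[
1-\E L_s=\tfrac12\,\E\sum_{a\le s}L_{a-1}\hel^2(\nu_a,\phi)\le\eta .
\]
Hence $\E(1-L_s)^2\le2\eta$. Every event $E$ has $\phi^{\otimes m}(E)\ge\E(L_m^21_E)$, so the total variation distance is at most $\E(1-L_m^2)_+$. Finally, $(1-L_m^2)_+\le2|1-L_s|$, both when $s=m$ and when $L_s>2$.
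\end{proof}

\begin{lemma}\label{lem:khin}
Let $\Pi_0$ have orthonormal rows and columns $\pi_1,\dots,\pi_n$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$. For even $r$,
\[
\E\tr\Big(\sum_i\xi_i\pi_i\pi_i^T\Big)^r\le(4r)^{r/2}\sum_i\norm{\pi_i}^{r+2}.
\]
\end{lemma}

\begin{proof}
For symmetric matrices $M_i$ and independent signs $\epsilon_i$, the noncommutative Khintchine inequality \citep{buchholz} gives $\E\tr(\sum\epsilon_iM_i)^r\le r^{r/2}\tr(\sum M_i^2)^{r/2}$. Symmetrization costs a factor $2^r$. With $\Lambda=\diag(\norm{\pi_i}^2)$, the left side is thus at most $(4r)^{r/2}\tr(\Pi_0\Lambda\Pi_0^T)^{r/2}$. Jensen's inequality, applied along each eigenvector of $\Pi_0\Lambda\Pi_0^T$, bounds this trace by $\tr(\Pi_0\Lambda^{r/2}\Pi_0^T)=\sum_i\norm{\pi_i}^{r+2}$.
\end{proof}

Used directly, Lemma~\ref{lem:khin} would give the next result only for $m\le cn/\log n$. To remove the logarithm we use the polynomial extrapolation argument of \citet{BT}, as presented by \citet{tropp}.

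\begin{lemma}\label{lem:paving}
Let Assumption~\ref{as:H} hold. Let $J$ be diagonal with i.i.d.\ Bernoulli$(\lambda)$ entries, independent of $\Pi_0$. There are $c_0>0$ and $n_0$, depending only on $\lambda$ and $b$, such that for $n\ge n_0$ and $m\le c_0n$,
\[
\PP\big(\Pi_0J\Pi_0^T\succeq(\lambda/2)I_m\big)\ge1-2n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $M=H(J-\lambda I)H^T$, so $\norm M_2\le1$. Let $K$ contain each row index independently with probability $\delta$, and let $M_K$ be the corresponding principal submatrix. Put $r=2\lceil\log n\rceil$ and $\Psi(\delta)=\E\tr M_K^r$. Expanding the trace shows that $\Psi(\delta)=\sum_{j=0}^r\psi_j\delta^j$ is a polynomial, and $0\le\Psi\le n$ on $[0,1]$.

Let $\delta_0=n^{-1/2}$. The columns of the selected rows of $H$ have squared norm at most $\min(1,b^2|K|/n)$, and binomial moments satisfy $\E|K|^j\le(n\delta+j)^j$. For $\delta\le\delta_0$ and large $n$, Lemma~\ref{lem:khin} therefore gives
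\[
\Psi(\delta)\le n\,\E(4rb^2|K|/n)^{r/2}\le n(8rb^2\delta_0)^{r/2}\le n\delta_0^{r/4}.
\]
By Bernstein's growth inequality, a polynomial of degree at most $r$ that is bounded by one on $[0,1]$ is bounded by $(3+\sqrt8)^r\le6^r$ on the complex unit disc. Its coefficients are then at most $6^r$ in absolute value. Applying this on $[0,1]$ and, after rescaling, on $[0,\delta_0]$, we obtain $|\psi_j|\le n6^r\min(1,\delta_0^{r/4-j})$. For $\delta\in[\delta_0,1]$ it follows that $|\psi_j|\delta^j\le n6^r\delta^{r/4}$ for all $j$.

Now choose $\delta$ so that $12\delta^{1/4}/\lambda=e^{-2}$. For large $n$, Markov's inequality gives
\[
\PP(\norm{M_K}_2>\lambda/2)\le(r+1)ne^{-2r}\le n^{-2}.
\]
If $m\le\delta n/6$ and $n$ is large, then $|K|\ge m$ with probability at least $1/2$. On that event, a random subset of $K$ of size $m$ is a uniform subset of size $m$, independent of $J$. Passing to a principal submatrix does not increase the norm, and the lemma follows.
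\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
We may assume that $n$ is large and that $m/n$ is below a small constant, since the bounds are otherwise trivial.

\medskip\noindent\emph{Step 1: splitting the observations.} At a cost of $Cn^{-1/2}$ in the total variation distance for the whole sample, we may suppose that
\begin{equation}\label{split}
W_i=B_i+\sqrt t\,\chi_iG_i ,
\end{equation}
with the following properties. The pairs $(\chi_i,B_i)$ are i.i.d., and the $G_i\sim N(0,I_d)$ are independent of them and of each other. The $\chi_i$ are Bernoulli$(\lambda)$ for a constant $\lambda\in(0,1/2]$. Given $\chi_i$, the vector $B_i$ is symmetric, and
\[
\norm{B_i}\le n^{3/8},\qquad \E(\norm{B_i}^4\mid\chi_i)\le C,\qquad \norm{\Cov(W_i)-I_d}\le Cn^{-3/4}.
\]
The number $t\in(0,1]$ is a constant in case (i) and equals $c/\log n$ in case (ii).

In case (i), $\mathcal L(W_i)\ge\lambda N(0,tI_d)$ for suitable constants. Take $B_i=0$ when $\chi_i=1$. When $\chi_i=0$, draw $B_i$ from the normalized remainder, which is symmetric and at most $2\mathcal L(W_i)$.

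In case (ii), $\mathcal L(W_i)$ dominates a multiple of Lebesgue measure on a ball of some radius $\rho$ and on its reflection. When $\chi_i=1$, let $B_i$ be a random sign times a uniform point of the concentric ball of radius $\rho/2$. Let $G_i^\circ$ be $G_i$ conditioned on $\sqrt t\norm{G_i}\le\rho/2$. The density of $B_i+\sqrt tG_i^\circ$ is supported on the two balls and is bounded uniformly in $t$. So $\mathcal L(W_i)$ dominates $\lambda$ times this law, with $\lambda$ free of $t$, and we use the remainder when $\chi_i=0$. Choose $t=c/\log n$ so that $\PP(\sqrt t\norm{G_i}>\rho/2)\le n^{-3}$. Replacing all $G_i^\circ$ by $G_i$ costs $n^{-2}$ in total variation and changes the covariance by $O(n^{-3/2})$.

In both cases, finally set $B_i$ to zero if $\norm{B_i}>n^{3/8}$. By the fourth moment bound, this costs $Cn\cdot n^{-3/2}$ in total variation and changes the covariance by $O(n^{-3/4})$.

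Put $\tau=t\lambda/2$. Let $h_k^T$ be row $k$ of $H$, let $k_1,\dots,k_m$ be the sampled indices, and let $Y_a=W^Th_{k_a}$. We shall prove, for each $a\le m$, that
\begin{equation}\label{goal}
\E\,\hel^2\big(\mathcal L(Y_a\mid Y_1,\dots,Y_{a-1}),\phi\big)\le C\tau^{-2-3d/2}/n .
\end{equation}
Parts (i) and (ii) then follow from Lemma~\ref{lem:chain}.

\medskip\noindent\emph{Step 2: the conditional law of a new row.} Let $K=\{k_1,\dots,k_{a-1}\}$, and let $R$ be the set of the other $N\ge n/4$ row indices. Let $J=\diag(\chi_i)$, and let $Q$ be the orthogonal projection onto
\[
\{z\in\R^n:\ Jz=z,\ h_k^Tz=0\text{ for all }k\in K\}.
\]
Stacking \eqref{split} gives $W=B+\sqrt t(J-Q)G+\sqrt tQG$. Let $\mathcal F$ be generated by $k_1,\dots,k_{a-1}$, $J$, $B$ and $(J-Q)G$. The rows $Y_1,\dots,Y_{a-1}$ are $\mathcal F$-measurable because $Qh_k=0$ for $k\in K$. The projections $Q$ and $J-Q$ have orthogonal ranges, and $k_a$ is uniform on $R$ independently of $(J,B,G)$. Therefore
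\begin{equation}\label{mixture}
\mathcal L(Y_a\mid\mathcal F)=\frac1N\sum_{k\in R}N\big(\mu_k,\ t\norm{Qh_k}^2I_d\big),\qquad \mu_k=\big(B+\sqrt t(J-Q)G\big)^Th_k .
\end{equation}
By convexity, it suffices to prove \eqref{goal} for this law.

Let $\alpha_k=\sum_iH_{ki}^2(\chi_i-\lambda)$. Call $k\in R$ \emph{good} if $\norm{Qh_k}^2\ge\lambda/2$ and $|\alpha_k|\le n^{-1/4}$. Let $R_0$ be the set of good indices and $N_0$ its size. Both are determined by $(K,J)$. The number $\norm{Qh_{k_a}}$ is the distance from $Jh_{k_a}$ to the span of $\{Jh_k:k\in K\}$, so its square is at least the smallest eigenvalue of $\Pi_0J\Pi_0^T$. Also $\sum_iH_{ki}^4\le b^2/n$. Lemma~\ref{lem:paving} and Hoeffding's inequality thus give the first of the two bounds
\begin{equation}\label{bad}
\E(1-N_0/N)=\PP(k_a\text{ is not good})\le C/n,\qquad \E\Big(\frac1N\sum_{k\in R}\alpha_k^2\Big)\le b^2/n .
\end{equation}
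The second holds because $K$ and $J$ are independent.

Introduce further independent vectors $G_k'\sim N(0,I_d)$. When $N_0\ge1$, define for $k\in R_0$
\[
U_k=\mu_k+\big(t\norm{Qh_k}^2-\tau\big)^{1/2}G'_k,\qquad \hat f(z)=\frac1{N_0}\sum_{k\in R_0}\phi_\tau(z-U_k).
\]
Averaging $\hat f$ over $G'$ gives the normalized good part of \eqref{mixture}. Convexity and \eqref{bad} now yield
\begin{equation}\label{reduce}
\E\,\hel^2\big(\mathcal L(Y_a\mid\mathcal F),\phi\big)\le\E\Big[\frac{N_0}N\hel^2(\hat f,\phi)\Big]+\frac Cn ,
\end{equation}
where the bracket is zero if $N_0=0$.

In Steps 3 and 4 we condition on $(K,J)$ and write $\E'$, $\Var'$ and $\Cov'$ for conditional moments. Then
\[
U_k=\sum_iH_{ki}B_i+\Gamma_k ,
\]
where the $B_i$ are independent and symmetric, and $(\Gamma_k)_{k\in R_0}$ is centered normal and independent of $B$. The joint covariance matrix of $\Gamma$ has spectral norm at most $2t\le2$, and $\Cov'(\Gamma_k)=(t\,h_k^TJh_k-\tau)I_d$. Thus $\Sigma_k:=\Cov'(U_k)+\tau I_d$ equals $\sum_iH_{ki}^2\Cov(W_i\mid\chi_i)$, and for good $k$ and large $n$,
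\begin{equation}\label{cov}
\norm{\Sigma_k-I_d}\le C(|\alpha_k|+n^{-3/4})\le\tau/8 .
\end{equation}

\medskip\noindent\emph{Step 3: the mean of $\hat f$.} The density $\bar f:=\E'\hat f$ is the average over $R_0$ of the laws of $U_k$ convolved with $\phi_\tau$. Replace the $B_i$ one at a time by normal vectors with the same covariances. The first three moments agree, and an indicator function convolved with $\phi_\tau$ has fourth derivatives bounded by $C\tau^{-2}$. By Taylor's theorem, the $k$th law is within $C\tau^{-2}\sum_iH_{ki}^4\le C\tau^{-2}/n$ of $N(0,\Sigma_k)$ in total variation. Since $\hel^2(N(0,\Sigma_k),\phi)\le C\norm{\Sigma_k-I_d}^2$, the triangle inequality, convexity and \eqref{cov} give
\begin{equation}\label{bias}
\hel^2(\bar f,\phi)\le\frac{C\tau^{-2}}n+\frac C{N_0}\sum_{k\in R_0}\alpha_k^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the variance of $\hat f$.} Fix $z$ with $\norm z\le\log n$, and set
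\[
g(u):=\max_{j=1,2}\ \sup_{\norm{u'-u}\le\sqrt\tau}\norm{\nabla^j\phi_\tau(z-u')}.
\]
By scaling, $g(u)^2\le C\tau^{-d-2}\exp\{-4\norm{u-z}^2/(5\tau)\}$. For large $n$ we have $|H_{ki}z^TB_i|\le1$. Symmetry, the inequality $\cosh x\le1+x^2/2+x^4$ on $[-1,1]$, and \eqref{cov} give
\[
\E'e^{z^TU_k}\le\exp\Big\{\tfrac12z^T\Cov'(U_k)z+C\norm z^4/n\Big\}\le C\exp\Big\{\Big(\frac12-\frac{7\tau}{16}\Big)\norm z^2\Big\}.
\]
Moreover, $-4\norm{u-z}^2/(5\tau)\le z^T(u-z)+5\tau\norm z^2/16$. Combining these facts,
\begin{equation}\label{tail}
\E'g(U_k)^2\le C\tau^{-d-2}\phi(z)\,e^{-\tau\norm z^2/8}.
\end{equation}

By the Efron--Stein inequality, $\Var'\hat f(z)$ is at most the sum of the expected variances with respect to $\Gamma,B_1,\dots,B_n$, each taken with the others held fixed. By the Gaussian Poincar\'e inequality, $\Gamma$ contributes at most $2N_0^{-2}\sum_k\E'g(U_k)^2$. Here and below $k$ ranges over $R_0$.

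Let $F_i(x)$ be $\hat f(z)$ as a function of $B_i=x$, and let $\Lambda_i$ be the supremum of $\norm{\nabla^2F_i(x)}$ over $\norm x\le n^{3/8}$. Neither $F_i$ nor $\Lambda_i$ depends on $B_i$. Write $\E_i$ for integration over $B_i$. Two uses of Taylor's theorem and the fourth moment bound show that the variance with respect to $B_i$ is at most
\[
\E_i\big(F_i(B_i)-F_i(0)\big)^2\le C\big(\norm{\nabla F_i(0)}^2+\Lambda_i^2\big)\le C\big(\E_i\norm{\nabla F_i(B_i)}^2+\Lambda_i^2\big).
\]
We have $\nabla F_i(B_i)=-N_0^{-1}\sum_kH_{ki}\nabla\phi_\tau(z-U_k)$. Since the rows of $H$ are orthonormal,
\[
\sum_i\norm{\nabla F_i(B_i)}^2\le N_0^{-2}\sum_kg(U_k)^2 .
\]
Moving $B_i$ within its ball moves each $U_k$ by at most $2bn^{-1/8}\le\sqrt\tau$, so $\Lambda_i\le N_0^{-1}\sum_kH_{ki}^2g(U_k)$. As $\sum_kH_{ki}^2\le1$ and $\sum_iH_{ki}^2=1$, the Cauchy--Schwarz inequality gives $\sum_i\Lambda_i^2\le N_0^{-2}\sum_kg(U_k)^2$. Altogether $\Var'\hat f(z)\le CN_0^{-2}\sum_k\E'g(U_k)^2$, and by \eqref{tail},
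\begin{equation}\label{variance}
\int_{\norm z\le\log n}\frac{\Var'\hat f(z)}{\phi(z)}\,dz\le\frac{C\tau^{-2-3d/2}}{N_0}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} At every point,
\[
(\hat f^{1/2}-\bar f^{1/2})^2\le4(\hat f-\bar f)^2/\phi+4(\bar f^{1/2}-\phi^{1/2})^2 .
\]
If $\bar f\ge\phi/4$, this holds because the left side is at most $(\hat f-\bar f)^2/\bar f$. Otherwise the left side is at most $|\hat f-\bar f|\le\phi+(\hat f-\bar f)^2/\phi$, and $\phi\le4(\bar f^{1/2}-\phi^{1/2})^2$. We use this inequality for $\norm z\le\log n$. For $\norm z>\log n$ we use
\[
\E'(\hat f^{1/2}-\phi^{1/2})^2\le\bar f+\phi\le3\phi+2(\bar f^{1/2}-\phi^{1/2})^2,
\]
and note that $\phi$ has mass at most $C/n$ there. Thus
\[
\E'\hel^2(\hat f,\phi)\le C\hel^2(\bar f,\phi)+C\int_{\norm z\le\log n}\frac{\Var'\hat f(z)}{\phi(z)}\,dz+\frac Cn .
\]
Insert \eqref{bias} and \eqref{variance}, multiply by $N_0/N$, and take expectations using \eqref{bad}. Together with \eqref{reduce}, this proves \eqref{goal}.
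\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We return to the original $W_i$. Let $P=\Pi_0^T\Pi_0$ and $T=(\norm{\Pi_0w}^2-m)/\sqrt m$, which is a function of the sketch. Under the normal benchmark, $\E T^2=2$ and $\E T^4\le C$. Under the actual law,
\[
T=m^{-1/2}\sum_iP_{ii}(w_i^2-1)+m^{-1/2}\sum_{i\ne j}P_{ij}w_iw_j,\qquad \E T^2=2+\frac\kappa m\,\E\sum_iP_{ii}^2 .
\]
Recall that $\sum_{i,j}P_{ij}^2=m$. The second term of $T$ has a bounded fourth moment, by hypercontractivity of multilinear forms in independent symmetric variables with four moments. In the first term, write $w_i^2-1$ as a bounded centered variable plus a centered remainder of arbitrarily small variance. The former contributes a sum with bounded fourth moment, and the latter a sum with arbitrarily small variance. Hence $T^2$ is uniformly integrable under both laws. If $\varepsilon_n\to0$, it follows that $m^{-1}\E\sum_iP_{ii}^2\to0$. But $\sum_iP_{ii}^2\ge m^2/n$.
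\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:ols} and~\ref{cor:iv}]
The observed variables are invertible linear functions of $(e_i,X_i)$, or of $(e_i,u_i,Z_i)$. Such maps commute with $\Pi$ and preserve total variation, so $\varepsilon_n$ does not depend on the coefficients. Taking a function of the data cannot increase total variation, and the stated $t$ and $F$ laws are exact in the normal models.

For Corollary~\ref{cor:ols}(ii), work in the normal model with $\sigma^2=\E e_i^2$ and the prior $\beta_0\sim N(0,\omega I_p)$. The posterior of $v^T\beta_0$ is normal with variance $s_\omega^2=v^T(\widetilde X^T\widetilde X/\sigma^2+I_p/\omega)^{-1}v$. Any estimator thus has maximal error probability at least $2\,\E\,\Phi(-r/s_\omega)$, where $\Phi$ is the standard normal distribution function. As $\omega\to\infty$, this tends to the error probability of least squares. Transferring the two probabilities to the sketch costs $2\varepsilon_n$.
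\end{proof}

\section{Appendix: Proofs for General Sketches}

Let $\pi_i$ be column $i$ of $\Pi_0$, so that $P_{ij}=\pi_i^T\pi_j$. We identify $\Pi_0W$ with $\sum_i\pi_i\otimes W_i\in\R^{md}$. The upper bound combines splitting and integration by parts, as used in fixed dimension by \citet{BC}, with the cumulant expansion of \citet{barbour}. The next lemma keeps the constants free of $m$.

\begin{lemma}\label{lem:orth}
Let $x_l$ be i.i.d., let $g_1,\dots,g_k$ be functions with $\E g_j(x_l)=0$ and $\E g_j(x_l)^2<\infty$, and let $g_0=1$. For $\mathbf j=(j_1,\dots,j_k)$, let $a_l(\mathbf j)$ count the occurrences of $l$ in $\mathbf j$. For every tensor $U$ of order $k$,
\[
\E\Big(\sum_{\mathbf j}U_{\mathbf j}\prod_lg_{a_l(\mathbf j)}(x_l)\Big)^2\le C\norm U^2,
\]
where $C$ depends only on $k$ and on the second moments of the $g_j$.
\end{lemma}

\begin{proof}
Two of the products are orthogonal unless their tuples contain the same set of indices. At most $k^k$ tuples share a set, and each product has a bounded second moment.
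\end{proof}

\begin{lemma}\label{lem:interp}
Suppose that $\E\norm{W_i}^8<\infty$ and $\Delta\le1$. Let $F:\R^{md}\to\R$ be bounded and $C^8$, with $\sup\norm{\nabla^kF}\le C$ for $k\le8$. Let $G_i\sim N(0,I_d)$ be independent. For any set $\mathcal I$ of observations,
\[
\Big|\E F\Big(\sum_{i\in\mathcal I}\pi_i\otimes W_i\Big)-\E F\Big(\sum_{i\in\mathcal I}\pi_i\otimes G_i\Big)\Big|\le C\Delta .
\]
\end{lemma}

\begin{proof}
Let $\kappa_k$ be the $k$th cumulant tensor of $W_i$. For a coordinate $l$ and a $C^7$ function $g$ on $\R^d$,
\[
\E[W_{il}\,g(W_i)]=\sum_{j=1}^6\frac1{j!}\E\big\langle\kappa_{j+1}(l,\cdot),\nabla^jg(W_i)\big\rangle+O\big(\sup\norm{\nabla^7g}\big).
\]
For polynomials of degree at most six this is the relation between moments and cumulants, and Taylor's theorem gives the general case.

Let $Y_s=\sum_{i\in\mathcal I}\pi_i\otimes(\sqrt sW_i+\sqrt{1-s}\,G_i)$. Differentiate $\E F(Y_s)$ and apply the expansion to each $W_i$. The terms with $j=1$ cancel against Gaussian integration by parts in $G_i$, and odd cumulants vanish by symmetry. What remains is
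\[
\frac d{ds}\E F(Y_s)=\sum_{k=4,6}\frac{s^{k/2-1}}{2(k-1)!}\E\big\langle\nabla^kF(Y_s),K_k\big\rangle+O\Big(\sum_i\norm{\pi_i}^8\Big),\qquad K_k=\sum_{i\in\mathcal I}\pi_i^{\otimes k}\otimes\kappa_k .
\]
Here $\norm{K_k}^2=\norm{\kappa_k}^2\sum_{i,j\in\mathcal I}P_{ij}^k\le C\Delta^2$ and $\sum_i\norm{\pi_i}^8=\sum_iP_{ii}^4\le\Delta^2$. Integrating over $s\in(0,1)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} We may assume $\Delta\le1$. We first record a smoothing estimate. Let $\psi$ be either the standard normal density on $\R$ or the density proportional to $(\rho^2-x^2)_+^{16}$. For $1\le j\le8$, the ratio $\psi^{(j)}/\psi$ is centered and square integrable under $\psi$. Let $V$ have i.i.d.\ coordinates with density $\psi$, and let $\varphi$ be its joint density. Let $L$ be a matrix with $LL^T\succeq cI_{md}$, so that it has a right inverse $L^+$ of bounded spectral norm. For measurable $|f|\le1$,
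\[
F(y):=\E f(y+LV)=\int f(Lx)\,\varphi(x-L^+y)\,dx .
\]
For any tensor $K$ of order $k\le8$, Lemma~\ref{lem:orth} gives
\[
|\langle\nabla^kF(y),K\rangle|\le\E\big|\big\langle\nabla^k\varphi(V)/\varphi(V),(L^+)^{\otimes k}K\big\rangle\big|\le C\norm K .
\]
Thus $F$ meets the conditions of Lemma~\ref{lem:interp}, and it still does if an independent vector is added to $LV$.

By Assumption~\ref{as:data}(ii), we can write $W_i=\chi_i(z_0+V_i)+(1-\chi_i)B_i$ with independent components. Here $z_0$ is fixed, $\chi_i$ is Bernoulli$(\lambda)$ for some $\lambda>0$, and the coordinates of $V_i$ are i.i.d.\ with the compactly supported density $\psi$, for a small $\rho$. Let $\mathcal I$ contain each observation independently with probability $1/2$. By Lemma~\ref{lem:khin} with $r=6$ and Markov's inequality, each of the events
\[
E_1=\Big\{\sum_{i\notin\mathcal I}\chi_i\pi_i\pi_i^T\succeq\frac\lambda4I_m\Big\},\qquad E_2=\Big\{\sum_{i\in\mathcal I}\pi_i\pi_i^T\succeq\frac14I_m\Big\}
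\]
fails with probability at most $C\sum_iP_{ii}^4\le C\Delta^2$.

Fix $|f|\le1$. First condition on $\mathcal I$ and $(\chi_i)_{i\notin\mathcal I}$. On $E_1$, the $V_i$ with $i\notin\mathcal I$ and $\chi_i=1$ provide the smoothing. By Lemma~\ref{lem:interp}, replacing $W_i$ by $G_i$ for $i\in\mathcal I$ changes $\E f(\sum_i\pi_i\otimes W_i)$ by at most $C\Delta$. Next condition on $\mathcal I$ alone. On $E_2$, the $G_i$ with $i\in\mathcal I$ provide the smoothing, and replacing the remaining $W_i$ costs another $C\Delta$. The resulting vector $\sum_i\pi_i\otimes G_i$ is standard normal, so $\varepsilon_n\le C\Delta$.

\medskip\noindent\emph{Lower bound.} Suppose that a statistic $T$ has variance at most $s^2$ under each of two laws, and that its two means differ by $\mu$. Centering $T$ at the midpoint of the means and applying the Cauchy--Schwarz inequality gives $\mu^2\le(2s^2+\mu^2/2)\cdot2\,\TV$, that is,
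\begin{equation}\label{meanvar}
\TV\ge\mu^2/(\mu^2+4s^2).
\end{equation}
The vector $Pw=\Pi_0^T(\Pi_0w)$ is a function of the sketch. Let $\He_j$ denote the monic Hermite polynomials, and take
\[
T=\sum_i\big[(Pw)_i^4-6P_{ii}(Pw)_i^2+3P_{ii}^2\big]=\sum_{\mathbf j}U_{\mathbf j}\prod_l\He_{a_l(\mathbf j)}(w_l),\qquad U_{\mathbf j}=\sum_iP_{ij_1}P_{ij_2}P_{ij_3}P_{ij_4}.
\]
The identity follows from the Hermite generating function, and $P^2=P$ gives $\norm U^2=\sum_jU_{jjjj}=\Delta^2$. We have $\E\He_j(w_l)=0$ for $j=1,2,3$, and $\E\He_4(w_l)=\kappa$. So $T$ has mean $\kappa\Delta^2$, against zero under the normal benchmark. After $\He_4$ is centered, Lemma~\ref{lem:orth} bounds both variances by $C\Delta^2$. Now apply \eqref{meanvar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
(i) Since $\tr P=m$, we have $\Delta^2\ge\sum_iP_{ii}^4\ge m^4/n^3$ for every $\Pi_0$.

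(ii) Each $P_{ij}$ is a sum of $m$ terms bounded by $b^2/n$ and sampled without replacement. Its centered fourth moment is at most that under sampling with replacement \citep[Theorem~4]{hoeffding}, and hence at most $Cm^2/n^4$. Also $\E P=(m/n')H^TH$, where $H^TH$ is a projection of rank $n'$, so $\sum_{i,j}(\E P_{ij})^4\le m^4/n'^3$. Therefore $\E\Delta^2\le C(m^4/n^3+m^2/n^2)$. Theorem~\ref{thm:general} gives sufficiency, and (i) gives necessity.

(iii) Some bucket is empty with probability at most $me^{-n/m}$. Otherwise $\Delta^2=\sum_kN_k^{-2}$, and
\[
\E\sum_{k:N_k\ge1}N_k^{-2}\le6m\,\E\frac1{(N_1+1)(N_1+2)}\le\frac{6m^3}{n^2}.
\]
So $\varepsilon_n\le\varepsilon_n^*\to0$ if $m=o(n^{2/3})$.

For the converse, let $T=\mathrm{sign}(\kappa)\sum_k\He_4((\Pi_0w)_k)$, which can be computed without knowing the buckets. Under the normal benchmark, $T$ has mean zero and variance $24m$, and almost surely no row is zero. Given nonempty buckets, the actual rows are independent with bounded eighth moments. Then $T$ has mean $|\kappa|\sum_kN_k^{-1}\ge|\kappa|m^2/n$ and variance at most $Cm$. If $m^3/n^2\to\infty$, reject normality when a row is zero or $T>|\kappa|m^2/(2n)$. By Chebyshev's inequality both error probabilities vanish, so $\varepsilon_n\to1$.

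Finally, suppose that $m^3/n^2$ tends to a finite positive limit. With probability tending to one, all $N_k$ are at least $n/(2m)$. On this event the conditional mean of $T$ lies between $c\sqrt m$ and $C\sqrt m$. Given the event, $T$ therefore has mean at least $c\sqrt m$ and variance at most $Cm$, and \eqref{meanvar} gives $\liminf\varepsilon_n>0$. Passing to subsequences completes the proof.
\end{proof}

\end{document}
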